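# Super-additivity at every finite volume for Hopfield neural networks with Gaussian patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Guerra–Toninelli interpolation shows that the quenched pressure of the Sherrington–Kirkpatrick model is super-additive in the volume. For the Hopfield model it leaves a remainder of no evident sign, and the thermodynamic limit has been reached by other routes. We ask whether the inequality itself is lost, or only its proof, and obtain two results valid at every temperature.

(i) For Gaussian patterns and zero field, merging two networks never decreases the total quenched pressure. There is no error term, and the sizes and loads are arbitrary. Hence the infinite-volume pressure bounds from above that of every finite network with the same load.

(ii) If one binary pattern is added, the inequality persists at fixed Mattis magnetization for networks with equally many neurons. The infinite-volume pressure is then a supremum over finite networks and magnetizations.

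When all patterns are binary, the inequality in (i) fails for suitable unequal loads and low temperatures. Our proof rests on a concavity principle: the pressure of a finite Gaussian system is concave in the covariance, provided that its disorder-averaged Gibbs measure is held fixed.

**Keywords:** Hopfield model, super-additivity, restricted Boltzmann machines, Brascamp–Lieb inequality.

## 1 Introduction

The statistical mechanics of the Hopfield model [14] has drawn on spin-glass theory ever since the analysis of Amit, Gutfreund and Sompolinsky [3]. On the rigorous side, much of that theory rests on two inequalities for the Sherrington–Kirkpatrick (SK) model that hold at every finite size. Guerra and Toninelli [13] proved that the quenched pressure is super-additive, and Guerra [12] proved that it never exceeds the Parisi value.

Both proofs use the convexity of the covariance as a function of the overlap. The Hopfield model is equivalent to a restricted Boltzmann machine [19], whose covariance is a product of two overlaps, and so this convexity is missing. For this reason Agliari, Barra, Bianco, Fachechi and Pallara [1] first compare the network with a hard and a soft SK model, and apply the Guerra–Toninelli argument to these. Their detour raises the question addressed here: *is the Hopfield pressure super-additive, even though the Guerra–Toninelli argument does not show it?*

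For Gaussian patterns in zero field the answer is yes. The proof has three steps.

First, we consider all the ways of splitting the neurons between two sub-networks of given sizes. These split systems have the same pressure, and their covariances average to the covariance of the whole network.

Next, we observe that by gauge symmetry they also have the same disorder-averaged Gibbs measure.

Then, we prove that the pressure is concave in the covariance when this measure is held fixed. This is the main step. It comes down to a Poincaré inequality for vector-valued functions, in which the constant must be $1/2$.

Sec. 2 introduces the models and Sec. 3 states the results, which are proved in Sec. 4. Sec. 5 discusses what remains open, and App. A treats binary patterns.

**State of the art and new results.** The earlier work closest to ours falls into three groups.

*i) The infinite-volume limit.* In [1] the limit is obtained under a self-averaging hypothesis. Barra and Durante [4] have since proved its existence unconditionally. A variational formula for Gaussian patterns was announced by Camilli, Contucci and Mingione [7]. Ali, Boursier, Chen, Ho, Issa and Mourrat [2] proved Parisi-type formulas for both Gaussian and binary patterns. The existence of the limit is therefore not among our claims of novelty.

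*ii) Inequalities at finite volume.* Super-additivity is known for the hard [13] and the soft [5] SK model. The sum rule of [1] bounds the Hopfield pressure from below by these two models. Sellke [18] used transitive symmetry to prove a different inequality, the sub-additivity of the pressure under sums of independent Hamiltonians. To our knowledge, neither exact super-additivity nor an error-free upper bound by the limiting pressure was known for the Hopfield model at all temperatures.

*iii) Convexity tools.* The recent solutions of non-convex spin glasses use the convexity of a one-spin functional, for centered spins [9] or at prescribed magnetization (see [2, Lemma 2.1]). This contains the two-point case of our Thm. 3. For vector spins, Chen, Ho and Issa [8] prescribe the empirical law of the spins, a device closely related to our Def. 4. Our Poincaré inequality belongs to the matrix-weighted extensions of the Brascamp–Lieb inequality [6] developed by Raufi [17] and Cordero-Erausquin [10], and we prove it by Hörmander's $L^2$ method [15].

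The present paper adds the following.

*a) The Guerra–Toninelli inequality for Hopfield networks.* We prove it for Gaussian patterns in zero field, with arbitrary sizes and loads (Thm. 1). We also prove it for the model of [1] at fixed magnetization and equal sizes (Thm. 2). A Guerra-type upper bound with no finite-size correction follows in both settings (Cor. 1).

*b) Concavity for the whole finite system.* We prove the concavity principle on an arbitrary finite state space (Thm. 3), so that it applies to the entire network. As a by-product, the remainder in the sum rule of [1] is monotone along the interpolation, once the magnetization and the norm of the hidden layer are fixed (Cor. 2).

## 2 Hopfield networks and Boltzmann machines: generalities

Throughout, $\Sigma_N=\{-1,+1\}^N$ and $\beta\ge0$. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ for the operator norm.

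**Definition 1 (Gaussian Hopfield model).** Let $N\ge1$ and $K\ge0$. Let $\xi$ be a $K\times N$ matrix with independent $\mathcal N(0,1)$ entries, whose rows are the patterns. The extensive and intensive quenched pressures are

$$
P_{N,K}=\mathbb E\log\sum_{\sigma\in\Sigma_N}\exp\Big(\frac{\beta}{2N}|\xi\sigma|^2\Big),\qquad A_{N,K}=\frac1N P_{N,K}.
$$

**Definition 2 (One binary pattern).** Let $\eta\in\Sigma_N$ and let $m_\sigma=\eta\cdot\sigma/N$ be the Mattis magnetization. The model of [1] has pressure

$$
P^\eta_{N,K}=\mathbb E\log\sum_{\sigma\in\Sigma_N}\exp\Big(\frac{\beta N}{2}m_\sigma^2+\frac{\beta}{2N}|\xi\sigma|^2\Big).
$$

For $m\in\mathcal M_N=\{-1,-1+2/N,\dots,1\}$, we define $P^\eta_{N,K}(m)$ by restricting the sum to $\Sigma_N(m)=\{\sigma:m_\sigma=m\}$. These quantities do not depend on $\eta$, so we take $\eta=(1,\dots,1)$.

**Definition 3 (Restricted Boltzmann machine).** For a finitely supported probability measure $\nu$ on $\mathbb R^K$ and a non-empty set $D\subseteq\Sigma_N$, let

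$$
P_N(\nu;D)=\mathbb E\log\sum_{\sigma\in D}\int\nu(dz)\exp\Big(\frac{z\cdot\xi\sigma}{\sqrt N}\Big),\qquad P_N(\nu)=P_N(\nu;\Sigma_N).
$$

We use the equivalence between the two families of models in a discretized form.

**Proposition 1.** *Let $\rho_\ell$ be the law of $\sqrt{\beta/\ell}\,(\epsilon_1+\dots+\epsilon_\ell)$, where the $\epsilon_j$ are independent uniform signs. Then*

$$
\lim_{\ell\to\infty}P_N(\rho_\ell^{\otimes K};D)=\mathbb E\log\sum_{\sigma\in D}\exp\Big(\frac{\beta}{2N}|\xi\sigma|^2\Big).
$$

*Proof.* We have $\log\int e^{xz}\rho_\ell(dz)=\ell\log\cosh(x\sqrt{\beta/\ell})$. This lies in $[0,\beta x^2/2]$ and converges to $\beta x^2/2$, so dominated convergence applies. ∎

For two replicas we write $q_{12}=\sigma\cdot\sigma'/N$ and $p_{12}=z\cdot z'/K$. The bracket $\langle\cdot\rangle$ denotes the quenched average, which includes the expectation over the disorder.

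**Remark 1 (Where the classical argument stops).** Take standard Gaussian hidden units and interpolate between a network and two sub-networks of the same load, with $N_1$ and $N_2$ neurons. The derivative of the pressure is

$$
\frac{\beta K N_1N_2}{2N^2}\Big\langle\big(q^{(1)}_{12}-q^{(2)}_{12}\big)\big(p^{(1)}_{12}-p^{(2)}_{12}\big)\Big\rangle_t ,
$$

where the superscripts indicate overlaps within each sub-network. In the SK model the corresponding product is a square. Here it takes both signs.

**Definition 4 (Gaussian systems and constrained pressure).** Let $S$ be a finite set. For $x\in\mathbb R^S$ let

$$
\Lambda(x)=\log\sum_{s\in S}e^{x_s},\qquad \omega(x)=\nabla\Lambda(x),\qquad C(x)=\nabla^2\Lambda(x)=\operatorname{diag}\omega-\omega\omega^{\mathsf T}.
$$

Thus $\omega$ is the vector of Gibbs weights. A *Gaussian system* is a pair $(\Gamma,h)$, where $\Gamma$ is a positive semidefinite $S\times S$ matrix and $h\in\mathbb R^S$. With $X\sim\mathcal N(0,\Gamma)$, its *pressure* is

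$$
\mathcal P(\Gamma,h)=\mathbb E\Lambda(X+h),
$$

and its *mean Gibbs measure* is $\mathbb E\,\omega(X+h)$. Given a probability vector $\mu$ with positive entries, the *constrained pressure* is

$$
\mathcal T_\mu(\Gamma)=\inf_{h\in\mathbb R^S}\big\{\mathcal P(\Gamma,h)-\mu\cdot h\big\}.\tag{2.1}
$$

**Remark 2.** In (2.1), $h$ is a Lagrange multiplier that forces the mean Gibbs measure to equal $\mu$. The same expression is the semi-dual form of entropic optimal transport [11].

## 3 Main results: super-additivity and its consequences

**Theorem 1 (Super-additivity).** *For all $\beta\ge0$, $N_1,N_2\ge1$ and $K_1,K_2\ge0$, the Gaussian Hopfield model satisfies*

$$
P_{N_1+N_2,\,K_1+K_2}\ \ge\ P_{N_1,K_1}+P_{N_2,K_2}.\tag{3.1}
$$

*Moreover, for all finitely supported probability measures $\nu_1$ on $\mathbb R^{K_1}$ and $\nu_2$ on $\mathbb R^{K_2}$,*

$$
P_{N_1+N_2}(\nu_1\otimes\nu_2)\ \ge\ P_{N_1}(\nu_1)+P_{N_2}(\nu_2).\tag{3.2}
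$$

Inequality (3.2) covers the bipartite SK model, with arbitrary fields on the hidden layer. Letting $\beta\to\infty$ in (3.1) shows that $N^{-1}\mathbb E\max_\sigma|\xi\sigma|^2$ is also super-additive in $(N,K)$.

**Theorem 2 (Super-additivity at fixed magnetization).** *For all $\beta\ge0$, $N,r\ge1$, $K_1,\dots,K_r\ge0$ and $m\in\mathcal M_N$,*

$$
P^\eta_{rN,\,K_1+\dots+K_r}(m)\ \ge\ \sum_{j=1}^rP^\eta_{N,K_j}(m).
$$

**Corollary 1 (The limit is a supremum).** *Let $\alpha>0$ and $K(N)/N\to\alpha$.*

*i) The limit $A(\alpha,\beta)=\lim_NA_{N,K(N)}$ exists, is concave in $\alpha$, and equals $\sup\{A_{n,k}:k\le\alpha n\}$. In particular,*

$$
A_{N,K}\ \le\ A(K/N,\beta)\qquad\text{for all }N,K\ge1.\tag{3.3}
$$

*ii) For the model with one binary pattern,*

$$
\lim_{N\to\infty}\frac1NP^\eta_{N,K(N)}=\sup\Big\{\frac1nP^\eta_{n,k}(m):\ n\ge1,\ 0\le k\le\alpha n,\ m\in\mathcal M_n\Big\}.\tag{3.4}
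$$

Since $A(\alpha,\beta)$ is given by a Parisi-type formula [2], inequality (3.3) is the Hopfield counterpart of Guerra's bound.

**Remark 3 (On the hypotheses).** The constraint on $m$ in Thm. 2 cannot simply be dropped. At $\beta=0$ we have $P^\eta_{N,K}=N\log2$ and $\partial_\beta P^\eta_{N,K}=(K+1)/2$, so $P^\eta_{2N,2K}<2P^\eta_{N,K}$ for small $\beta>0$. Nor can the Gaussian patterns in (3.1) be replaced by binary ones, as App. A shows.

Both theorems follow from the next one.

**Theorem 3 (Concavity).** *For every finite set $S$ and every probability vector $\mu$ with positive entries, $\mathcal T_\mu$ is concave on the cone of positive semidefinite matrices.*

It also gives information on the interpolation of [1]. Let $K\ge1$ and $\beta_1\beta_2=\beta\sqrt{K/N}$. The random part of the interpolating Hamiltonian is

$$
X_t(\sigma,z)=\sqrt{\frac{t\beta}{N}}\;z\cdot\xi\sigma+\sqrt{1-t}\,\Big(\frac{\beta_1}{\sqrt{2N}}\,\sigma\cdot J\sigma+\frac{\beta_2}{\sqrt{2K}}\,z\cdot\bar Jz\Big),
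$$

where $\xi$, $J$ and $\bar J$ have independent standard Gaussian entries. The remaining terms depend on the configuration only through $m_\sigma$ and $|z|$.

**Corollary 2 (Monotonicity).**

*i) Fix $m\in\mathcal M_N$ and $R>0$. Let $\langle\cdot\rangle_t$ be the quenched average for the weight $e^{X_t}$ on $\Sigma_N(m)\times\{|z|=R\}$, with uniform reference measure. Then the remainder*

$$
\Big\langle\big(\beta_1q_{12}-\sqrt{K/N}\,\beta_2\,p_{12}\big)^2\Big\rangle_t
$$

*is non-increasing in $t\in[0,1]$.*

*ii) Let $(g_I)_{I\subseteq\{1,\dots,N\}}$ be independent standard Gaussians. Then*

$$
\mathbb E\log\sum_{\sigma\in\Sigma_N}\exp\Big(\sum_I\sqrt{v_I}\,g_I\prod_{i\in I}\sigma_i\Big)
$$

*is jointly concave in the variances $v_I\ge0$. In particular, in the zero-field SK model $\langle q_{12}^2\rangle$ is non-decreasing in $\beta$ for every $N$.*

## 4 Averaging strategy and proof of the main theorems

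In Sec. 4.1 we write the second derivative of the pressure as a difference of two non-negative terms. In Sec. 4.2 we show that a suitable drift of the multiplier $h$ makes this difference non-positive. Sec. 4.3 deduces Thm. 3 and Cor. 2, Sec. 4.4 proves super-additivity, and Sec. 4.5 takes the infinite-volume limit.

For $u,v\in\mathbb R^S$ we write

$$
\bar u=u-(\omega\cdot u)\mathbf 1,\qquad C(u,v)=u^{\mathsf T}Cv=\sum_s\omega_s\bar u_s\bar v_s .
$$

Both depend on the point $x$. The standard basis of $\mathbb R^S$ is $(e_a)_{a\in S}$, and $\partial_a=\partial/\partial x_a$.

### 4.1 A second-order streaming equation

**Proposition 2.** *Let $\Gamma$ be positive definite, $B$ symmetric, and $h,k\in\mathbb R^S$. Define $h_t$ by $(h_t)_a=h_a+t(k_a-\frac12B_{aa})$. Then*

$$
\frac{d^2}{dt^2}\mathcal P(\Gamma+tB,h_t)\Big|_{t=0}=\mathbb E\,C(B\omega-k,B\omega-k)-\frac12\,\mathbb E\operatorname{tr}(BCBC),\tag{4.1}
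$$

*where $\omega$ and $C$ are evaluated at $X+h$, with $X\sim\mathcal N(0,\Gamma)$.*

*Proof.* For small $|t|$ let $X^t\sim\mathcal N(0,\Gamma+tB)$. If $f$ is smooth and its derivatives of positive order are bounded, Gaussian integration by parts gives

$$
\frac d{dt}\mathbb Ef(X^t+h_t)=\mathbb E(\mathcal Df)(X^t+h_t),\qquad 
\mathcal D=\frac12\sum_{a,b}B_{ab}\partial_a\partial_b+\sum_a\Big(k_a-\frac12B_{aa}\Big)\partial_a .
$$

The left side of (4.1) is therefore $\mathbb E\mathcal D^2\Lambda$. From the expressions for $\nabla\Lambda$ and $\nabla^2\Lambda$,

$$
\mathcal D\Lambda=k\cdot\omega-\tfrac12\,\omega\cdot B\omega .
$$

Since $\mathcal D$ has constant coefficients, $\mathcal D\omega=\nabla\mathcal D\Lambda=C(k-B\omega)$. The chain rule now gives

$$
\mathcal D^2\Lambda=(k-B\omega)\cdot\mathcal D\omega-\frac12\sum_{a,b}B_{ab}\,\partial_a\omega\cdot B\,\partial_b\omega .
$$

Substituting $\partial_a\omega=Ce_a$ proves the claim. ∎

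### 4.2 Control of the positive term

**Proposition 3.** *Let $x$ have density $e^{-W}$ on $\mathbb R^S$, with $W$ smooth and convex. For every symmetric matrix $B$ there is a deterministic $k\in\mathbb R^S$ such that*

$$
\mathbb E\,C(B\omega-k,B\omega-k)\ \le\ \frac12\,\mathbb E\operatorname{tr}(BCBC).\tag{4.2}
$$

*Proof.* For each $x$, the form $C(x)$ is positive definite on $V=\mathbb R^S/\mathbb R\mathbf 1$. Let $\mathcal H$ be the Hilbert space of measurable maps $f:\mathbb R^S\to V$ with finite norm for the scalar product

$$
(f,g)=\mathbb E\,C(f,g).
$$

We must bound the distance in $\mathcal H$ between $B\omega$ and the constant maps.

*Step 1: the adjoint of $\partial_a$.* For constant vectors $u,v$ we have

$$
\partial_a\omega_s=\omega_s(\bar e_a)_s,\qquad \partial_a\bar u=-C(e_a,u)\mathbf 1 .
$$

Define an $x$-dependent linear map $M_a$ on $V$ by letting $M_av$ be the class of the entrywise product of $\bar e_a$ and $\bar v$. Since $\omega\cdot\bar u=\omega\cdot\bar v=0$,

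$$
\partial_a\big[C(u,v)\big]=\sum_s\omega_s(\bar e_a)_s\bar u_s\bar v_s=C(u,M_av).
$$

Differentiating the two factors of $M_av$ gives, in $V$,

$$
(\partial_bM_a)v=-C_{ab}\,v-C(e_b,v)\,e_a .
$$

For a smooth map $v:\mathbb R^S\to V$ set

$$
\delta_av=-\partial_av+(\partial_aW)v-M_av .
$$

Integrating $\partial_a[e^{-W}C(f,v)]$ shows that $(\partial_af,v)=(f,\delta_av)$ whenever $f,v$ are smooth and one of them has compact support. Furthermore,

$$
\partial_b\delta_av-\delta_a\partial_bv=(\partial_a\partial_bW)\,v+C_{ab}\,v+C(e_b,v)\,e_a .\tag{4.3}
$$

*Step 2: a Bochner inequality.* Let $v$ be smooth with compact support. Put $v_a=\partial_av$ and $Lv=\sum_a\delta_av_a$. By (4.3),

$$
\begin{aligned}
\|Lv\|^2=\sum_{a,b}(\partial_b\delta_av_a,v_b)
&=\sum_{a,b}(\partial_bv_a,\partial_av_b)+\mathbb E\sum_{a,b}(\partial_a\partial_bW)\,C(v_a,v_b)\\
&\quad+\mathbb E\sum_{a,b}\big[C_{ab}\,C(v_a,v_b)+C(e_b,v_a)\,C(e_a,v_b)\big].
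\end{aligned}
$$

The first sum on the right is non-negative because $\partial_bv_a=\partial_av_b$. The second is non-negative because it is the expected trace of a product of two positive semidefinite matrices.

For the third, let $U$ be a matrix whose $a$-th column represents $v_a$, and put $Y=C^{1/2}UC^{1/2}$. This does not depend on the representatives, since $C^{1/2}\mathbf 1=0$. With $Y_{\rm s}=(Y+Y^{\mathsf T})/2$, the third sum equals

$$
\operatorname{tr}(CU^{\mathsf T}CU)+\operatorname{tr}(CUCU)=\operatorname{tr}(Y^{\mathsf T}Y)+\operatorname{tr}(Y^2)=2|Y_{\rm s}|^2 .
$$

Therefore

$$
\|Lv\|^2\ \ge\ 2\,\mathbb E|Y_{\rm s}|^2 .\tag{4.4}
$$

*Step 3: the symmetry of $B$.* Let $f\in\mathcal H$ be the class of $B\omega$, so that $\partial_af=BCe_a$. Then

$$
(f,Lv)=\sum_a(\partial_af,v_a)=\mathbb E\operatorname{tr}(CBCU)=\mathbb E\operatorname{tr}\big(C^{1/2}BC^{1/2}\,Y\big).
$$

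The matrix $C^{1/2}BC^{1/2}$ is symmetric, so we may replace $Y$ by $Y_{\rm s}$. The Cauchy–Schwarz inequality and (4.4) give

$$
|(f,Lv)|^2\ \le\ \frac12\,\mathbb E\operatorname{tr}(BCBC)\;\|Lv\|^2 .\tag{4.5}
$$

*Step 4: the range of $L$.* Write $f=f_0+f_1$, where $f_1$ belongs to the closure of $\{Lv:v\in C_c^\infty\}$ and $f_0$ is orthogonal to that space. By (4.5),

$$
\|f_1\|^2\le\tfrac12\,\mathbb E\operatorname{tr}(BCBC).
$$

It remains to show that $f_0$ is constant.

The operator $L$ is formally symmetric for the smooth, positive definite weight $e^{-W}C$. Hence $Lf_0=0$ in the sense of distributions. Since $L$ equals $-\Delta$ plus first-order terms with smooth coefficients, $f_0$ is smooth by interior elliptic regularity. For a real function $\chi\in C_c^\infty$,

$$
0=(Lf_0,\chi^2f_0)=\sum_a\|\chi\,\partial_af_0\|^2+2\sum_a\big(\chi\,\partial_af_0,(\partial_a\chi)f_0\big).
$$

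It follows that

$$
\sum_a\|\chi\,\partial_af_0\|^2\le4\sup|\nabla\chi|^2\,\|f_0\|^2 .
$$

Take $\chi=1$ on a ball of radius $n$, with $|\nabla\chi|\le1/n$, and let $n\to\infty$. All derivatives of $f_0$ vanish. Thus $f_0$ is the class of a constant vector $k$, and (4.2) follows. ∎

**Remark 4.** The last two terms of (4.3) are the curvature of the Fubini–Study metric in logarithmic coordinates. Their positivity is the classical Nakano semi-positivity of the tangent bundle of projective space. This curvature vanishes on antisymmetric tensors and equals $2$ on symmetric ones, which is exactly the constant that (4.1) requires.

### 4.3 Concavity of the constrained pressure

**Lemma 1.** *The infimum in (2.1) is attained, and $h$ is a minimizer if and only if the mean Gibbs measure of $(\Gamma,h)$ is $\mu$. Moreover, $\mathcal T_\mu$ is continuous.*

*Proof.* The function $h\mapsto\mathcal P(\Gamma,h)-\mu\cdot h$ is convex, with gradient $\mathbb E\omega(X+h)-\mu$. It is unchanged when a multiple of $\mathbf 1$ is added to $h$. By Jensen's inequality it is at least

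$$
\Lambda(h)-\mu\cdot h\ \ge\ \big(\min_s\mu_s\big)\big(\max_sh_s-\min_sh_s\big).
$$

This proves the first two claims. For the last one, let $g$ be a standard Gaussian vector. Uniformly in $h$,

$$
|\mathcal P(\Gamma,h)-\mathcal P(\Gamma',h)|\le\mathbb E\big|(\Gamma^{1/2}-\Gamma'^{1/2})g\big| ,
$$

and the matrix square root is continuous. ∎

*Proof of Thm. 3.* By continuity it suffices to consider positive definite matrices $\Gamma_0,\Gamma_1$. Put $B=\Gamma_1-\Gamma_0$ and $T(t)=\mathcal T_\mu(\Gamma_0+tB)$. We show that $T$ lies above its chord $c(t)=(1-t)T(0)+tT(1)$ on $[0,1]$.

If it does not, then for some $\epsilon>0$ the function $T(t)-c(t)+\epsilon t(1-t)$ has a negative minimum, attained at a point $t_0\in(0,1)$. Let $\Gamma=\Gamma_0+t_0B$, and let $h$ be a minimizer in (2.1) for $\Gamma$. Choose $k$ by applying Prop. 3 to the law $\mathcal N(h,\Gamma)$, and define $h_t$ as in Prop. 2. The smooth function

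$$
G(t)=\mathcal P(\Gamma_0+tB,h_{t-t_0})-\mu\cdot h_{t-t_0}
$$

satisfies $G\ge T$ and $G(t_0)=T(t_0)$. By (4.1) and (4.2), it also satisfies $G''(t_0)\le0$.

Thus $G(t)-c(t)+\epsilon t(1-t)$ has a minimum at $t_0$, while its second derivative there is at most $-2\epsilon$. This is a contradiction. ∎

We shall use the theorem in the following form.

**Lemma 2 (Averaging of covariances).** *If the Gaussian systems $(\Gamma_1,h),\dots,(\Gamma_r,h)$ have the same mean Gibbs measure, then*

$$
\mathcal P\Big(\frac1r\sum_j\Gamma_j,\,h\Big)\ \ge\ \frac1r\sum_j\mathcal P(\Gamma_j,h).
$$

*Proof.* Let $\mu$ be the common mean Gibbs measure, which has positive entries, and let $\bar\Gamma=r^{-1}\sum_j\Gamma_j$. Using (2.1), Thm. 3 and Lemma 1 in this order,

$$
\mathcal P(\bar\Gamma,h)-\mu\cdot h\ \ge\ \mathcal T_\mu(\bar\Gamma)\ \ge\ \frac1r\sum_j\mathcal T_\mu(\Gamma_j)=\frac1r\sum_j\mathcal P(\Gamma_j,h)-\mu\cdot h .\qquad∎
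$$

Nothing is assumed about the mean Gibbs measure of $(\bar\Gamma,h)$. This matters below, because merging two networks changes the law of the hidden units.

*Proof of Cor. 2.* ii) The covariance is linear in $(v_I)$ and invariant under the flip of any spin. The mean Gibbs measure at $h=0$ is therefore the uniform measure $\mu$. By Lemma 1 the pressure equals $\mathcal T_\mu$, so Thm. 3 applies. For the SK model the covariance is $\beta^2Nq_{12}^2/2$. The derivative of the pressure in $\beta^2$ is $\frac N4(1-\langle q_{12}^2\rangle)$, and it must be non-increasing.

i) Let $\pi$ be the uniform probability measure on $\Sigma_N(m)\times\{|z|=R\}$, and let $\varphi(t)=\mathbb E\log\int e^{X_t}d\pi$. The covariance of $X_t$ is

$$
\Gamma_t=\frac12\big(N\beta_1^2q_{12}^2+K\beta_2^2p_{12}^2\big)-\frac{tN}{2}\big(\beta_1q_{12}-\sqrt{K/N}\,\beta_2p_{12}\big)^2 .
$$

It is invariant under permutations of the neurons and orthogonal transformations of $z$. These act transitively, so the mean Gibbs measure is $\pi$. Jensen's inequality then gives, for every bounded measurable $u$,

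$$
\mathbb E\log\int e^{X_t+u}d\pi-\int u\,d\pi\ \ge\ \varphi(t),\tag{4.6}
$$

with equality at $u=0$.

Given $\epsilon>0$, partition the space into finitely many cells of positive mass, and replace $X_t$ on each cell by its value at one point. For a fine enough partition, the resulting process $X_t'$ satisfies $\mathbb E\sup|X_t-X_t'|\le\epsilon$ for all $t$. Let $\Gamma_t'$ be its covariance and $\mu$ the vector of cell masses. Writing $h=\log\mu+u$ in (2.1) and using (4.6), we obtain

$$
\big|\mathcal T_\mu(\Gamma_t')+\mu\cdot\log\mu-\varphi(t)\big|\le\epsilon .
$$

Hence $\varphi$ is a uniform limit of concave functions, and is concave. By Gaussian integration by parts, $\varphi'(t)$ equals a constant plus $N/4$ times the remainder. The claim follows on $(0,1)$, and at the endpoints by continuity. ∎

### 4.4 Averaging over the splittings of the network

**Lemma 3.** *Let $D=\Sigma_N$ or $D=\Sigma_N(m)$. The mean Gibbs measure of the machine in Def. 3 is the product of the uniform measure on $D$ and a probability measure $\bar\nu$ on the support of $\nu$.*

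*Proof.* The covariance $(\sigma\cdot\sigma')(z\cdot z')/N$ is invariant under spin flips and under permutations of the neurons, with the hidden units left unchanged. Flips act transitively on $\Sigma_N$, and permutations act transitively on $\Sigma_N(m)$. In both cases the mean weight of $(\sigma,z)$ does not depend on $\sigma\in D$. ∎

*Proof of Thm. 1.* By Prop. 1 it suffices to prove (3.2). Let $N=N_1+N_2$ and

$$
S=\Sigma_N\times\operatorname{supp}\nu_1\times\operatorname{supp}\nu_2,\qquad h(\sigma,z_1,z_2)=\log\nu_1(z_1)+\log\nu_2(z_2).
$$

Take independent standard Gaussian vectors $g_{1,i}\in\mathbb R^{K_1}$ and $g_{2,i}\in\mathbb R^{K_2}$, for $i\le N$. For each $I\subset\{1,\dots,N\}$ with $|I|=N_1$, define

$$
X_I(\sigma,z_1,z_2)=\frac1{\sqrt{N_1}}\sum_{i\in I}\sigma_i\,g_{1,i}\cdot z_1+\frac1{\sqrt{N_2}}\sum_{i\notin I}\sigma_i\,g_{2,i}\cdot z_2 ,
$$

and call $\Gamma_I$ its covariance. This system consists of two independent machines, so

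$$
\mathcal P(\Gamma_I,h)=P_{N_1}(\nu_1)+P_{N_2}(\nu_2).
$$

By Lemma 3 its mean Gibbs measure is $2^{-N}\bar\nu_1(z_1)\bar\nu_2(z_2)$, where $\bar\nu_j$ depends only on $N_j$ and $\nu_j$. In particular it does not depend on $I$.

The covariance is

$$
\Gamma_I=\sum_{i=1}^N\sigma_i\sigma_i'\Big(\frac{\mathbf 1_{i\in I}}{N_1}\,z_1\cdot z_1'+\frac{\mathbf 1_{i\notin I}}{N_2}\,z_2\cdot z_2'\Big).
$$

Each site belongs to a fraction $N_1/N$ of the sets $I$. The average of $\Gamma_I$ over $I$ is therefore

$$
\bar\Gamma=\frac1N(\sigma\cdot\sigma')\,(z_1\cdot z_1'+z_2\cdot z_2').
$$

This is the covariance of the merged machine, so $\mathcal P(\bar\Gamma,h)=P_N(\nu_1\otimes\nu_2)$. Lemma 2 gives (3.2). ∎

*Proof of Thm. 2.* Let $D=\Sigma_N(m)$, and let $\nu_j$ be a finitely supported probability measure on $\mathbb R^{K_j}$ for each $j$. On $S=D^r\times\prod_j\operatorname{supp}\nu_j$, put $h=\sum_j\log\nu_j(z_j)$. For $c\in\mathbb Z/r\mathbb Z$ define

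$$
X_c=\frac1{\sqrt N}\sum_{j=1}^rz_j\cdot\xi_j\,\sigma^{[j+c]} .
$$

Here $\sigma^{[1]},\dots,\sigma^{[r]}\in D$ are the blocks of $\sigma$, indexed modulo $r$, and the $\xi_j$ are independent standard Gaussian $K_j\times N$ matrices.

Each of these $r$ systems has pressure $\sum_jP_N(\nu_j;D)$. By Lemma 3, each has as mean Gibbs measure the product of the uniform measure on $D^r$ and $\bar\nu_1\otimes\dots\otimes\bar\nu_r$. Their covariances average to $(\sigma\cdot\sigma')(z\cdot z')/(rN)$. Since $D^r\subseteq\Sigma_{rN}(m)$, Lemma 2 gives

$$
P_{rN}\Big(\bigotimes_j\nu_j;\Sigma_{rN}(m)\Big)\ \ge\ P_{rN}\Big(\bigotimes_j\nu_j;D^r\Big)\ \ge\ \sum_jP_N(\nu_j;D).
$$

Apply Prop. 1 and add $\beta rNm^2/2$ to both sides. ∎

### 4.5 A variational principle over finite networks

*Proof of Cor. 1.* We use the standard bound $\mathbb E\|\xi\|_{\rm op}^4=O((N+K)^2)$. Since $|\xi\sigma|^2\le N\|\xi\|_{\rm op}^2$, it shows that both suprema are finite.

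We first reduce to one sequence $K(N)$, as in [1]. Let $K<K'$, and let $\xi$ have $K'$ rows. Jensen's inequality for the Gibbs measure with $K'$ patterns, together with the exchangeability of the patterns, gives

$$
0\le P_{N,K'}-P_{N,K}\le\frac\beta2\,\frac{K'-K}{K'}\,\mathbb E\|\xi\|_{\rm op}^2 .
$$

The same holds for $P^\eta$. If $K/N$ and $K'/N$ tend to $\alpha$, the right side is $o(N)$. We may therefore take $K=\lfloor\alpha N\rfloor$.

Fix $n$ and $k\le\alpha n$. Write $N=rn+s$ with $0\le s<n$, and note that $K\ge rk$.

i) Thm. 1 and monotonicity in $K$ give $P_{N,K}\ge rP_{n,k}+s\log2$. Hence $\liminf_NA_{N,K}\ge A_{n,k}$. Each $A_{N,K}$ is itself one of the terms in the supremum, so the limit exists and equals the supremum. For concavity in $\alpha$, apply (3.1) with $N_1=\lfloor\lambda N\rfloor$, $N_2=N-N_1$ and $K_j=\lfloor\alpha_jN_j\rfloor$, where $\lambda\in(0,1)$. Then divide by $N$ and let $N\to\infty$.

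ii) For the lower bound, let $N'=rn$ and $\theta=N'/N$. For $\sigma'\in\Sigma_{N'}$, let $E(\sigma')$ be the exponent in Def. 2 for the network formed by the first $N'$ neurons. The exponent of the full network, averaged over the last $s$ spins, is at least $\theta E(\sigma')$. By Jensen's inequality and $\theta\le1$, the full partition function is at least

$$
\sum_{\sigma'}e^{\theta E(\sigma')}\ \ge\ \Big(\sum_{\sigma'}e^{E(\sigma')}\Big)^{\theta}.
$$

Thus, for every $m\in\mathcal M_n$, Thm. 2 gives

$$
P^\eta_{N,K}\ \ge\ \theta P^\eta_{N',K}\ \ge\ \theta P^\eta_{rn,rk}(m)\ \ge\ \theta r\,P^\eta_{n,k}(m).
$$

Dividing by $N$ and letting $N\to\infty$ proves the lower bound in (3.4).

For the upper bound, let $f_m(\xi)$ be the logarithm of the partition function restricted to $\Sigma_N(m)$. Its gradient satisfies $|\nabla f_m|\le\beta\|\xi\|_{\rm op}$. Pisier's inequality [16] states that a smooth function $f$ of a standard Gaussian vector satisfies

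$$
\mathbb E|f-\mathbb Ef|^4\le3(\pi/2)^4\,\mathbb E|\nabla f|^4 .
$$

Summing over the $N+1$ values of $m$, we get $\mathbb E\max_m|f_m-\mathbb Ef_m|=O(N^{3/4})$. Consequently

$$
P^\eta_{N,K}\le\max_{m\in\mathcal M_N}P^\eta_{N,K}(m)+\log(N+1)+O(N^{3/4}).
$$

After division by $N$, the first term on the right is at most the supremum in (3.4). ∎

## 5 Discussion and conclusions

For Gaussian patterns in zero field, the lack of convexity of the covariance obstructs the Guerra–Toninelli argument but leaves its conclusion intact. The classical argument follows one splitting and needs the sign of a first derivative. The present one averages over all splittings and needs the sign of a second derivative. The covariance enters Prop. 3 only through a symmetric matrix $B$, so its form as a function of the overlaps plays no role.

The method requires the split systems to share their mean Gibbs measure. An external field on the neurons breaks this, since it couples the magnetization of each block to the norm of its hidden units. We do not know whether (3.1) survives in a field when the loads are equal. We also leave open whether Thm. 2 extends to blocks of different sizes, and whether the remainder of [1] is monotone without the two constraints of Cor. 2.

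## A Non-universality of super-additivity

Let $P^{\rm bin}_{N,K}$ be the pressure of Def. 1 when the entries of $\xi$ are independent uniform signs.

**Proposition 4.** *There are $N_1,N_2,K\ge1$ such that, for all sufficiently large $\beta$,*

$$
P^{\rm bin}_{N_1+N_2,\,K+1}<P^{\rm bin}_{N_1,1}+P^{\rm bin}_{N_2,K}.
$$

*Proof.* As $\beta\to\infty$, the quantity $2P^{\rm bin}_{N,K}/\beta$ tends to

$$
e_{N,K}=N^{-1}\,\mathbb E\max_\sigma|\xi\sigma|^2 .
$$

It suffices to prove the strict inequality for $e$. Clearly $e_{N_1,1}=N_1$. We write $\xi_i$ for the columns of $\xi$ and $\xi^a$ for its rows.

*Lower bound at high load.* Choose the spins successively, so that the partial sums $y_i=\sum_{j\le i}\sigma_j\xi_j$ satisfy

$$
|y_{i+1}|^2=|y_i|^2+K+2|y_i\cdot\xi_{i+1}| .
$$

Then $|y_i|^2\ge iK$, and Khintchine's inequality gives $\mathbb E|y_i\cdot\xi_{i+1}|\ge\sqrt{iK/3}$. Summing over $i$, we find an absolute constant $c_1>0$ such that

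$$
e_{N_2,K}\ \ge\ K+c_1\sqrt{KN_2}\qquad(N_2\ge2).\tag{A.1}
$$

*Upper bound at low load.* Fix $K$, take $K+1$ patterns, and let $N\to\infty$. We have

$$
\max_\sigma|\xi\sigma|=\max_{|z|=1}\sum_i|\xi_i\cdot z| .
$$

For a unit vector $z$, $\mathbb E|\xi_1\cdot z|\le1$. Equality holds only when $|\xi_1\cdot z|$ is constant, that is, when $z$ is a coordinate vector up to sign.

Let $O$ be the open set of unit vectors in which one coordinate exceeds, in modulus, the sum of the moduli of the others. By compactness, $\sup_{z\notin O}\mathbb E|\xi_1\cdot z|<1$. The frequencies of the $2^{K+1}$ possible columns concentrate exponentially. Hence, outside an event of exponentially small probability in $N$, we have $\sum_i|\xi_i\cdot z|<N$ for every unit vector $z\notin O$.

Coordinate vectors achieve the value $N$, so every maximizer $z$ then lies in $O$. The corresponding optimal configuration $\sigma_i=\operatorname{sign}(\xi_i\cdot z)$ is a pattern up to sign. Therefore

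$$
e_{N,K+1}\le N+\mathbb E\max_a\sum_{b\ne a}\frac{(\xi^a\cdot\xi^b)^2}{N}+o(1).
$$

For fixed $a$, the $K$ summands are independent, have mean one, and are sub-exponential uniformly in $N$. Bernstein's inequality and a union bound give an absolute constant $c_2$ such that

$$
e_{N,K+1}\le N+K+c_2\sqrt{K\log(K+1)}+o(1).\tag{A.2}
$$

*Conclusion.* By (A.1) and (A.2),

$$
\limsup_{N_1\to\infty}\big(e_{N_1+N_2,K+1}-e_{N_1,1}-e_{N_2,K}\big)\le N_2+c_2\sqrt{K\log(K+1)}-c_1\sqrt{KN_2}.
$$

The right side is negative when $K=N_2^2$ and $N_2$ is large. ∎
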